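\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\title{Barrier and Threshold Dividend Optimality at All Discount Rates:\\ An Equivalence for Piecewise-Deterministic Compound Poisson Risk Models under a Profitability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal dividends for a compound Poisson surplus with a surplus-dependent premium rate and an arbitrary claim size distribution. Suppose that the premium rate is positive, locally Lipschitz and sublinear, and satisfies the net profit condition at infinity. We prove that a barrier strategy is the optimal unrestricted policy at every discount rate if and only if a threshold strategy is the optimal restricted policy at every discount rate and under every ceiling on the dividend rate. Both hold exactly when, at every discount rate, the barriers that are best from zero initial surplus form a point or an interval. The theorem also covers linearly growing premiums, at discount rates above the growth rate, provided that these best barriers are unbounded. For each continuous claim density, we parametrize all continuously differentiable premium rates with unbounded best barriers for which the equivalent properties hold. For a constant premium with positive loading, we deduce that threshold strategies are optimal for all claims with a log-convex tail, and we give an explicit necessary and sufficient condition for claim densities of order two.
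\end{abstract}

\section{Introduction}

The dividend problem of \citet{DeFi} is studied in two main forms. In the unrestricted payment scheme, the natural candidate for an optimal policy is a barrier strategy. In the restricted payment scheme, the dividend rate has a ceiling and the natural candidate is a threshold strategy. Neither candidate is always optimal \citep{AM05,AM12}, and sufficient conditions have been developed separately for each.

For spectrally negative L\'evy processes, barrier strategies were shown to be optimal for completely monotone jump densities by \citet{L08}, for log-convex densities by \citet{KRS}, and for log-convex tails by \citet{LR}. Threshold strategies were shown to be optimal for exponential claims by \citet{GS}, with interest by \citet{FW}, and for completely monotone densities by \citet{KLP}. The last authors point out that their method does not reach the weaker assumptions available for barriers. They also give a model in which a barrier strategy is optimal but, for a certain ceiling, no threshold strategy is. That example suggests that the second problem needs stronger hypotheses than the first.

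\citet{FVZZ} treated the two schemes side by side in the piecewise-deterministic compound Poisson (PDCP) model, where the premium rate is a function $g$ of the surplus. They asked for the most general conditions under which each candidate is optimal. For exponential claims with rate $\alpha$ and discount rate $\delta$, their results for both schemes rest on one inequality, $\sup(g''+\alpha g')<\alpha\delta$. In the same model, \citet{MP} characterized barrier optimality at a fixed discount rate by a generator inequality. More recently, \citet{Miao} characterized the exponential law, among laws with a continuous nondecreasing failure rate, by barrier optimality for all parameters in a finite-horizon renewal model. These two papers concern the unrestricted scheme only.

We show that the common condition found by Feng et al.\ reflects a general fact: once all discount rates are considered together, the two questions have the same answer. We assume a profitability condition, (P) below. It holds whenever $g$ is sublinear and satisfies the net profit condition at infinity. The discount rate ranges over all values above the linear growth rate of $g$. The contributions are as follows.
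\begin{enumerate}
\item Under (P), and for any claim distribution, barrier strategies are optimal at all discount rates if and only if threshold strategies are optimal at all discount rates and under all ceilings (Theorem \ref{thm-main}). A ceiling may exceed the premium rate, and may be any positive locally Lipschitz function of the surplus.

\item Under (P), both properties are equivalent to a condition on the solution of one linear equation: at each discount rate, the minimizers of its derivative form an interval. In particular, if the best barrier from zero surplus is unique at every discount rate, then it is optimal among all policies and from every initial surplus.

\item For each continuous claim density, we determine all $C^1$ premium rates that satisfy (P) and have these properties (Theorem \ref{thm-param}). They correspond one to one to an initial value and a monotone function. Thus every continuous claim density admits such premium rates.

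\item For a constant premium with positive loading, threshold strategies are optimal for all log-convex claim tails. For claim densities of order two we obtain an explicit necessary and sufficient condition, which some laws with a strictly increasing failure rate satisfy (Section \ref{sec-ex}).
\end{enumerate}

The proof rests on the rate at which value is lost by holding surplus above the optimal barrier. Barrier optimality needs this rate to be nonnegative. We show that threshold optimality follows when it is also nondecreasing. We then obtain monotonicity at one discount rate from nonnegativity at all smaller ones.

Sections \ref{sec-res} and \ref{sec-unres} treat the two payment schemes, and Section \ref{sec-main} combines them. Examples are given in Section \ref{sec-ex} and closing remarks in Section \ref{sec-concl}. The lemmas of the present section are proved in the Appendix. We write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$, and a single point counts as an interval.

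\subsection{Problem Formulation}

Let $g:[0,\infty)\to(0,\infty)$ be locally Lipschitz, with
\[\gamma:=\limsup_{x\to\infty}g(x)/x<\infty.\]
Claims arrive according to a Poisson process $N$ with rate $\lambda>0$. Their sizes $Y_1,Y_2,\dots$ are positive, independent of each other and of $N$, and have distribution function $Q$. A \emph{policy} is a nondecreasing right-continuous process $D$ with $D(0-)=0$, adapted to the filtration of the claims, whose payments never cause ruin. The surplus is
\[X(t)=x+\int_0^tg(X(s))\df s-\sum_{i=1}^{N(t)}Y_i-D(t),\]
and $\tau=\inf\{t:X(t)<0\}$. For $\delta>\gamma$ put
\[J_\delta(x,D)=\ex_x\int_{[0,\tau)}e^{-\delta t}\df D(t),\qquad V_\delta(x)=\sup_DJ_\delta(x,D).\]
A \emph{ceiling} is a locally Lipschitz function $u:[0,\infty)\to(0,\infty)$. A policy is \emph{restricted} if $\mathrm dD(t)=r(t)\df t$ with $0\le r(t)\le u(X(t))$. The supremum over restricted policies is denoted by $V_R(x)$. The scheme of \citet{FVZZ} is the case $u\equiv u_0<\inf g$. The word \emph{optimal} always means optimal from every initial surplus.

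The \emph{barrier strategy} at $b\in[0,\infty)$ pays any excess over $b$ at once, pays at rate $g(b)$ at $b$, and pays nothing below $b$. The \emph{threshold strategy} at $d\in[0,\infty)$ pays nothing below $d$, pays at rate $u(X)$ above $d$, and pays at rate $u(d)\wedge g(d)$ at $d$.

Let $\phi_x$ solve $\dot\phi_x=g(\phi_x)$ with $\phi_x(0)=x$. For $\gamma_1\in(\gamma,\delta)$ there is $C>0$ such that
\begin{equation}\label{growth}
g(x)\le\gamma_1(x+C),\qquad\text{and hence}\qquad X(t)\le\phi_x(t)\le(x+C)e^{\gamma_1t}.
\end{equation}

Write $\beta=\lambda+\delta$ and $k_\delta=\delta+\lambda(1-Q)$, and define
\[\cQ f(x)=\int_{[0,x]}f(x-y)\df Q(y),\qquad L_\delta f=\beta f-\lambda\cQ f.\]
For a right-continuous $f$ of locally bounded variation, $\mathrm df$ denotes its Stieltjes measure on $[0,\infty)$, \emph{including an atom $f(0)$ at $0$}. Fubini's theorem gives
\begin{equation}\label{conv}
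L_\delta f(x)=\int_{[0,x]}k_\delta(x-s)\df f(s).
\end{equation}
We drop the subscript $\delta$ when it is fixed.

We use the standard reduction to deterministic control between jumps \citep{Davis}. Given the past, a policy follows a deterministic \emph{plan} until the next claim. A plan from $x$ is a path
\[z(t)=x+\int_0^tg(z(s))\df s-a(t)\ge0,\qquad z(0-)=x,\]
where $a$ is nondecreasing and right-continuous with $a(0-)=0$. It is restricted if $\mathrm da=r\df t$ with $0\le r\le u(z)$. For a Borel function $f\ge0$ let
\[I_f(z)=\int_{[0,\infty)}e^{-\beta t}\df a(t)+\lambda\int_0^\infty e^{-\beta t}\cQ f(z(t))\df t.\]

\begin{lem}\label{lem-ver}
Let $\delta>\gamma$ and let $f\ge0$ be Borel. If every plan $z$ used by a policy $D$ satisfies $I_f(z)\le f(z(0-))$, then $J_\delta(x,D)\le f(x)$. If equality holds for all these plans and $f$ has at most linear growth, then $J_\delta(x,D)=f(x)$.
\end{lem}

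Let $f$ be locally Lipschitz with right derivative $f'$, and let $a^c$ be the continuous part of $a$. The chain rule for a Lipschitz function of a scalar function of bounded variation \citep[Theorem 3.99]{AFP} gives, for every plan from $x$,
\begin{equation}\label{chain}
\begin{aligned}
f(x)={}&e^{-\beta\eta}f(z(\eta))+\int_0^\eta e^{-\beta t}\,[Lf-gf'+\lambda\cQ f](z(t))\df t\\
&+\int_0^\eta e^{-\beta t}f'(z(t))\df a^c(t)+\sum_{0\le t\le\eta}e^{-\beta t}\,[f(z(t-))-f(z(t))].
\end{aligned}
\end{equation}

\subsection{The Fundamental Solution and the Best Barriers}

For $\delta\ge0$ and a locally bounded Borel function $p$, the Volterra equation
\begin{equation}\label{volterra}
y(x)=p(x)+\int_{x_0}^xk_\delta(x-s)\frac{y(s)}{g(s)}\df s,\qquad x\ge x_0,
\end{equation}
has a unique locally bounded solution, given by its Neumann series. The kernel is nonnegative, so $p\ge0$ implies $y\ge p$, and $p\le0$ implies $y\le p$.

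Take $x_0=0$ and $p=k_\delta$, and set $\psi_\delta(x)=1+\int_0^x y(s)/g(s)\df s$. By \eqref{conv}, this is the unique locally Lipschitz solution of
\begin{equation}\label{ide}
g\psi_\delta'=L_\delta\psi_\delta,\qquad\psi_\delta(0)=1,
\end{equation}
where $\psi_\delta'$ is the right derivative. The integral in \eqref{volterra} is continuous in $x$. Hence $\psi_\delta'$ is right-continuous and lower semicontinuous, and its discontinuities are downward jumps located exactly at the atoms of $Q$. By the Neumann series, $\psi_\delta'(x)$ is continuous in $\delta$, locally uniformly in $x$.

\begin{lem}\label{lem-ratio}
If $0\le\delta_1<\delta_2$, then $0<\psi_{\delta_1}'<\psi_{\delta_2}'$, and $\psi_{\delta_2}'/\psi_{\delta_1}'$ is strictly increasing on $[0,\infty)$.
\end{lem}

For $\delta>\gamma$ let
\[m_\delta=\inf_{x\ge0}\psi_\delta'(x),\qquad M_\delta=\{x\ge0:\psi_\delta'(x)=m_\delta\}.\]

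\begin{lem}\label{lem-M}
\begin{itemize}
\item[(i)] For $\delta>\gamma$, $\psi_\delta'(x)\to\infty$ as $x\to\infty$, and $M_\delta$ is nonempty and compact.
\item[(ii)] If $\gamma<\delta_1<\delta_2$, then $\max M_{\delta_2}\le\min M_{\delta_1}$. Also, $\max M_\delta\to0$ as $\delta\to\infty$.
\item[(iii)] If $\delta_n\to\delta>\gamma$ and $x_n\in M_{\delta_n}$, then $(x_n)$ is bounded and its limit points lie in $M_\delta$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem-values}
Let $\delta>\gamma$. The barrier strategy at $b$ has value
\[\Phi_{\delta,b}(x)=\frac{\psi_\delta(x\wedge b)}{\psi_\delta'(b)}+(x-b)^+.\]
Moreover $V_\delta\le\psi_\delta/m_\delta$, and a threshold strategy at $d$ has value at most $\psi_\delta/\inf_{[d,\infty)}\psi_\delta'$.
\end{lem}

The formula for $\Phi_{\delta,b}$ is well known; see \citet{MP} for absolutely continuous $Q$. It shows that $M_\delta$ is the set of best barriers from zero initial surplus. Our profitability condition says that sufficiently patient shareholders choose arbitrarily high barriers:
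\begin{equation}\tag{P}
\sup_{\delta>\gamma}\ \max M_\delta=\infty.
\end{equation}

\begin{lem}\label{lem-P}
Condition {\rm(P)} holds if $\psi_\gamma'$ does not attain its infimum. In particular, it holds if $\gamma=0$ and $\liminf_{x\to\infty}g(x)>\lambda\ex Y_1$.
\end{lem}

\section{Restricted Payment Scheme}\label{sec-res}

In this section $\delta>\gamma$ is fixed and (P) is not assumed. The \emph{loss rate} of the barrier $b$ is
\[\ell_{\delta,b}=L_\delta\Phi_{\delta,b}-g\Phi_{\delta,b}'.\]
It vanishes on $[0,b]$. If $b\in M_\delta$, then $\Phi_{\delta,b}'\ge1$. If also $\ell_{\delta,b}\ge0$, then \eqref{chain} and Lemma \ref{lem-ver} show that $V_\delta=\Phi_{\delta,b}$. This is the usual verification argument.

\subsection{A Sufficient Condition}

Consider the stronger property
\begin{equation}\tag{H}
\begin{gathered}
Q\text{ is continuous},\qquad b\in M_\delta,\qquad\psi_\delta\text{ is concave on }[0,b],\\
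\ell_{\delta,b}\text{ is nondecreasing on }[0,\infty).
\end{gathered}
\end{equation}

\begin{thm}\label{thm-transfer}
Assume {\rm(H)}. Then $V_\delta=\Phi_{\delta,b}$. For every ceiling $u$, the threshold strategy at
\begin{equation}\label{d}
d=\min\{x\ge0:V_R(0)\psi_\delta'(x)\le1\}
\end{equation}
is optimal in the restricted scheme. Moreover $d\le\min M_\delta$, and $V_\delta-V_R$ is nondecreasing.
\end{thm}

\begin{proof}
Write $\Phi=\Phi_{\delta,b}$ and $\ell=\ell_{\delta,b}$. Both $\psi$ and $\Phi$ are $C^1$. Since $\ell\ge0$, we have $V=\Phi$. All plans in this proof are restricted. Let $\cT f(x)$ be the supremum of $I_f(z)$ over plans from $x$.

\emph{Step 1.} (An invariant class.) Suppose that $0\le f\le\Phi$ and that $\Phi-f$ is nondecreasing. We show that $\cT f$ has the same properties. By \eqref{chain} and \eqref{growth}, every plan from $x$ satisfies
\begin{equation}\label{loss}
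\Phi(x)-I_f(z)=\int_0^\infty e^{-\beta t}\Big\{[\ell+\lambda\cQ(\Phi-f)](z(t))+[\Phi'(z(t))-1]\,r(t)\Big\}\df t.
\end{equation}
The function $\ell+\lambda\cQ(\Phi-f)$ is nonnegative and nondecreasing, and $\Phi'\ge1$. In particular $0\le\cT f\le\Phi$.

Let $x<\tilde x$ and let $\tilde z$ be a plan from $\tilde x$. Define a plan $z$ from $x$ that pays nothing until it meets $\tilde z$ and coincides with $\tilde z$ afterwards. Before the meeting time, which may be infinite, $z\le\tilde z$ and $r=0$. So the integrand in \eqref{loss} is at no time larger for $z$ than for $\tilde z$. Taking infima shows that $\Phi-\cT f$ is nondecreasing.

The iterates $\cT^n0$ increase to a function, denoted by $f$ from now on, which belongs to the same class. Monotone convergence gives $f=\cT f$, and Lemma \ref{lem-ver} gives $V_R\le f$. Splitting plans at a time $\eta$, we obtain
\begin{equation}\label{dpp}
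f(x)=\sup_z\Big\{\int_0^\eta e^{-\beta t}[r(t)+\lambda\cQ f(z(t))]\df t+e^{-\beta\eta}f(z(\eta))\Big\}.
\end{equation}
Put $U(x)=f(x)-x$ and $F(x)=g(x)-\beta x+\lambda\cQ f(x)$. Substituting $r=g(z)-\dot z$ and integrating by parts gives
\begin{equation}\label{dppU}
U(x)=\sup_z\Big\{\int_0^\eta e^{-\beta t}F(z(t))\df t+e^{-\beta\eta}U(z(\eta))\Big\}=\sup_z\int_0^\infty e^{-\beta t}F(z(t))\df t.
\end{equation}
The function $F$ has at most linear growth. It is continuous, because $f$ has at most countably many discontinuities and $Q$ has no atoms.

\emph{Step 2.} (Continuity of $f$.) For $x<y$ we have $f(y)-f(x)\le\Phi(y)-\Phi(x)$. For a bound in the other direction, write the rate of a plan $z$ from $x$ as $r(t)=v(t)u(z(t))$ with $0\le v\le1$. Let $\tilde z$ solve $\dot{\tilde z}=g(\tilde z)-v\,u(\tilde z)$ with $\tilde z(0)=y$. Then $z\le\tilde z\le\phi_y$, so $\tilde z$ is a plan.

By Gronwall's inequality, $\tilde z-z\le C_1(y-x)$ on $[0,\eta]$, where $C_1$ depends only on $\eta$ and on an upper bound for $y$. By \eqref{growth}, the contribution of $(\eta,\infty)$ to the last integral in \eqref{dppU} is uniformly small when $\eta$ is large. Hence $U(y)\ge U(x)-o(1)$ as $y-x\downarrow0$, locally uniformly. Thus $f$ is continuous.

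\emph{Step 3.} ($U$ is nonincreasing above $d$.) Let $\theta=f(0)$ and $G=\theta\psi-f$. Taking $r=0$ in \eqref{dpp} shows that
\[t\mapsto e^{-\beta t}f(\phi_0(t))+\lambda\int_0^te^{-\beta s}\cQ f(\phi_0(s))\df s\]
is nonincreasing. As $f$ is continuous and of locally bounded variation, this says that $\mathrm df\le(Lf/g)\df x$ on $(0,\infty)$. Since $G(0)=0$, it follows that $\mathrm dG=(LG/g)\df x+\mathrm d\nu$ for a nonnegative, locally finite measure $\nu$. By \eqref{conv}, $LG$ solves \eqref{volterra} with $x_0=0$ and $p(x)=\int_{[0,x]}k(x-s)\df\nu(s)\ge0$. So $LG\ge0$, and $G$ is nondecreasing and nonnegative.

Define $d=\min\{x:\theta\psi'(x)\le1\}$. Since $\theta\le\Phi(0)=1/m_\delta$, we have $d\le\min M_\delta\le b$. By concavity, $\theta\psi'\le1$ on $[d,b]$. Hence $U=\theta\psi-x-G$ is nonincreasing on $[d,b]$. It is also nonincreasing on $[b,\infty)$, because $\Phi-f$ is nondecreasing and $\Phi'=1$ there.

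\emph{Step 4.} ($f=\theta\psi$ on $[0,d]$.) We may assume $d>0$. Fix $\eta$ with $\phi_0(\eta)<d$. Apply \eqref{chain} to $\theta\psi$ and subtract \eqref{dpp}, both at $x=0$:
\[0=\inf_z\Big\{\int_0^\eta e^{-\beta t}\big[(\theta\psi'(z(t))-1)\,r(t)+\lambda\cQ G(z(t))\big]\df t+e^{-\beta\eta}G(z(\eta))\Big\}.\]
On $[0,\phi_0(\eta)]$ the function $\theta\psi'-1$ has a positive lower bound, and $G\ge0$. Along a minimizing sequence we therefore have $\int_0^\eta r\df t\to0$ and $G(z(\eta))\to0$. The first limit gives $z(\eta)\to\phi_0(\eta)$, so $G(\phi_0(\eta))=0$. By continuity, $G=0$ on $[0,d]$. In particular $U$ is nondecreasing on $[0,d]$, and so $U$ is largest at $d$.

\emph{Step 5.} (Optimality.) Let $z^*$ be the plan of the threshold strategy at $d$, started at $x$. Suppose first that $x\ge d$, so that $z^*$ stays in $[d,\infty)$. Every plan $z$ from $x$ satisfies
\begin{equation}\label{best}
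U(z(t))\le U(z^*(t)),\qquad t\ge0.
\end{equation}
This is clear if $z^*(t)=d$. If $z^*(t)>d$, then $z^*$ solves $\dot z^*=(g-u)(z^*)$ on all of $[0,t]$. Comparison then gives $z(t)\ge z^*(t)>d$, and Step 3 applies.

Fix $t>0$, and put $\eta=t/n$ and $x_j=z^*(j\eta)$. For $j<n$, plans from $x_j$ stay in $[0,\phi_x(t)]$ up to time $\eta$, with speed bounded by a constant $C_2$. Let $\omega$ be the modulus of continuity of $F$ on that interval. Applying \eqref{dppU} and \eqref{best} at $x_j$ gives
\[U(x_j)\le\int_0^\eta e^{-\beta s}F(z^*(j\eta+s))\df s+e^{-\beta\eta}U(x_{j+1})+\eta\,\omega(2C_2\eta).\]
Multiply by $e^{-\beta j\eta}$ and sum over $j$. Letting $n\to\infty$ and then $t\to\infty$, we get $U(x)\le\int_0^\infty e^{-\beta s}F(z^*(s))\df s$. Hence $I_f(z^*)=f(x)$.

For $x<d$ the same equality follows from Step 4, by applying \eqref{chain} to $\theta\psi$ until $z^*$ reaches $d$. By Lemma \ref{lem-ver}, the threshold strategy has value $f$. Therefore $V_R=f$, and all the assertions follow.
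\end{proof}

\subsection{A Necessary Condition}

\begin{prop}\label{prop-nec}
Let $Q$ be arbitrary and $u\equiv u_0$. If the threshold strategy at $d$ is optimal, then $V_R$ is locally Lipschitz, $d\le\max M_\delta$, and
\[V_R(y)\le\psi_\delta(x)/m_\delta+y-x\qquad\text{for }\max M_\delta\le x\le y.\]
\end{prop}

\begin{proof}
The function $V_R$ is at most $u_0/\delta$. It is nondecreasing, because the same payments can be made from a higher surplus. Follow a restricted plan until time $\eta$ or the first claim, and the threshold strategy afterwards. This shows that $V_R(x)$ is at least the expression in braces in \eqref{dpp} with $f=V_R$. Equality holds for the threshold plan. In particular $V_R(x)\ge e^{-\beta\eta}V_R(\phi_x(\eta))$, so $V_R$ is locally Lipschitz.

Let $x\notin\{0,d\}$ be a point where $V_R$ is differentiable and $Q$ is continuous. Using a constant rate and letting $\eta\downarrow0$, we find
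\[(g(x)-r)V_R'(x)+r\le LV_R(x),\qquad r\in\{0,u_0\}.\]
Equality holds for $r=0$ if $x<d$, and for $r=u_0$ if $x>d$. Hence $V_R'\ge1$ a.e.\ below $d$, and $V_R'\le1$ a.e.\ above $d$. By uniqueness for \eqref{ide}, $V_R=V_R(0)\psi$ on $[0,d]$.

Suppose that $d>\max M_\delta$. Then $\inf_{[d,\infty)}\psi'>m_\delta$, and Lemma \ref{lem-values} gives $V_R(0)<1/m_\delta$. By right-continuity, $V_R'=V_R(0)\psi'<1$ on an interval just to the right of $\max M_\delta$, a contradiction. So $d\le\max M_\delta$. The stated inequality now follows from $V_R(y)\le V_R(x)+y-x$ and $V_R\le\psi/m_\delta$.
\end{proof}

\subsection{Payments at Poisson Times}

Property (H) also settles another common restriction. Suppose that lump sums may be paid only at the arrival times of an observed, independent Poisson process with rate $\kappa>0$. The \emph{periodic barrier strategy} at $d$ pays $(X-d)^+$ at each such time. \citet{NPYY} proved its optimality for spectrally negative L\'evy processes with a completely monotone jump density.

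\begin{prop}\label{prop-poisson}
Assume {\rm(H)}. For every $\kappa>0$, a periodic barrier strategy at some $d\le\min M_\delta$ is optimal among such policies.
\end{prop}

\begin{proof}
Keep the notation $\Phi$ and $\ell$, and define
\[\cP f(x)=\sup_{0\le y\le x}\{x-y+f(y)\},\qquad\cT_\kappa f(x)=\int_0^\infty e^{-(\beta+\kappa)t}[\lambda\cQ f+\kappa\cP f](\phi_x(t))\df t.\]
Then
\begin{gather*}
(\Phi-\cT_\kappa f)(x)=\int_0^\infty e^{-(\beta+\kappa)t}[\ell+\lambda\cQ(\Phi-f)+\kappa(\Phi-\cP f)](\phi_x(t))\df t,\\
(\Phi-\cP f)(x)=\inf_{0\le y\le x}\Big\{(\Phi-f)(y)+\int_y^x(\Phi'(s)-1)\df s\Big\}.
\end{gather*}
If $\Phi-f$ is nonnegative and nondecreasing, then so is $\Phi-\cP f$. To see the monotonicity, compare the choice $y$ at $\tilde x>x$ with the choice $y\wedge x$ at $x$. So $\cT_\kappa$ preserves the class of Step 1 above, and $\cT_\kappa^n0$ increases to a fixed point $f$ in that class.

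By its integral representation, $f$ is locally Lipschitz and
\[gf'=Lf-\kappa(\cP f-f)\le Lf\qquad\text{a.e.}\]
Step 3 applies, with the same definitions of $\theta$ and $d$, and shows that $f(x)-x$ is nonincreasing on $[d,\infty)$. On $[0,d]$ we have $\cP(\theta\psi)=\theta\psi$, so $\theta\psi$ solves the same equation as $f$. Gronwall's inequality for $\sup_{[0,x]}|f-\theta\psi|$ gives $f=\theta\psi$ there. Hence the supremum in $\cP f(x)$ is attained at $y=x\wedge d$. The proof of Lemma \ref{lem-ver}, applied at the merged claim and payment times, shows that $f$ bounds the value of every policy and equals the value of the periodic barrier strategy at $d$.
\end{proof}

\section{Unrestricted Payment Scheme}\label{sec-unres}

We now vary the discount rate. The next theorem derives (H) from information about the best barriers alone.

\begin{thm}\label{thm-sweep}
Assume {\rm(P)}, and suppose that $M_\delta$ is an interval for every $\delta>\gamma$. Then every $x>0$ belongs to some $M_\delta$. For all $\delta>\gamma$ and $b\in M_\delta$, the function $\psi_\delta$ is concave on $[0,b]$ and convex on $[b,\infty)$, and {\rm(H)} holds.
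\end{thm}

\begin{proof}
\emph{Step 1.} Fix $x>0$. The sets $\{\delta:\max M_\delta\ge x\}$ and $\{\delta:\min M_\delta\le x\}$ cover $(\gamma,\infty)$. They are relatively closed by Lemma \ref{lem-M}(iii), and nonempty by (P) and Lemma \ref{lem-M}(ii). So they have a common point $\delta(x)$. Since $M_{\delta(x)}$ is an interval, it contains $x$.

\emph{Step 2.} Fix $\delta>\gamma$ and $b\in M_\delta$, and take $\delta(b)=\delta$. By Lemma \ref{lem-M}(ii), $\delta(x)\le\delta$ for $x\ge b$, and $\delta(x)\ge\delta$ for $0<x\le b$. If either $b\le x<y$ or $y<x\le b$, Lemma \ref{lem-ratio} gives
\[\frac{\psi_\delta'(y)}{\psi_\delta'(x)}\ge\frac{\psi_{\delta(x)}'(y)}{\psi_{\delta(x)}'(x)}\ge1.\]
Thus $\psi_\delta'$ is nonincreasing on $[0,b]$ and nondecreasing on $[b,\infty)$. It has no downward jump in $(b,\infty)$, so $Q$ has no atom there. Letting $\delta\to\infty$ shows that $Q$ is continuous.

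\emph{Step 3.} We show that $\ell_{\delta,b}\ge0$ by comparing with a higher barrier, as in \citet{L08}. For $y\ge b$, Step 2 gives $\mathrm d\Phi_{\delta,b}\ge\mathrm d\psi_\delta/\psi_\delta'(y)$ on $[0,y]$. By \eqref{conv} and \eqref{ide}, $L_\delta\Phi_{\delta,b}(y)\ge g(y)$, as required. This holds for all $\delta>\gamma$ and all $b\in M_\delta$.

\emph{Step 4.} It remains to show that $\ell_{\delta,b}(y)\ge\ell_{\delta,b}(x)$ for $b<x<y$. Put $\delta_1=\delta(x)\le\delta$, and consider the measure
\[\nu=\mathrm d\Phi_{\delta_1,x}-\mathrm d\Phi_{\delta,b}.\]
It vanishes on $(x,\infty)$, and we claim that it is nonnegative. On $(b,x]$ its density is $\psi_{\delta_1}'/m_{\delta_1}-1\ge0$. For $0<s\le b$, Lemma \ref{lem-ratio} gives
\[\frac{\psi_{\delta_1}'(s)}{m_{\delta_1}}\ge\frac{\psi_{\delta_1}'(s)}{\psi_{\delta_1}'(b)}\ge\frac{\psi_\delta'(s)}{\psi_\delta'(b)}.\]
The atom at $0$ is $1/m_{\delta_1}-1/m_\delta\ge0$. This proves the claim.

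For $t\ge x$ both barrier values have derivative $1$, and so
\[\ell_{\delta,b}(t)-\ell_{\delta_1,x}(t)=(\delta-\delta_1)\Phi_{\delta,b}(t)-\int_{[0,x]}k_{\delta_1}(t-s)\,\nu(\mathrm ds).\]
The right-hand side is nondecreasing in $t$, because $k_{\delta_1}$ is nonincreasing and $\nu\ge0$. Therefore
\[\ell_{\delta,b}(y)-\ell_{\delta,b}(x)\ge\ell_{\delta_1,x}(y)-\ell_{\delta_1,x}(x)=\ell_{\delta_1,x}(y)\ge0,\]
by Step 3 at the discount rate $\delta_1$.
\end{proof}

The converse statements will come from the following lemma.

\begin{lem}\label{lem-gap}
Suppose that, for every $\delta>\gamma$,
\begin{equation}\label{gap}
\frac{\psi_\delta(y)}{\psi_\delta'(y)}\le\frac{\psi_\delta(x)}{m_\delta}+y-x\qquad\text{whenever }\max M_\delta\le x\le y.
\end{equation}
Then every $M_\delta$ is an interval.
\end{lem}

\begin{proof}
Let $b_1=\min M_\delta$ and $b_2=\max M_\delta$. For $\delta_2>\delta$ we have $\max M_{\delta_2}\le b_1$ and $m_{\delta_2}\ge m_\delta$. Apply \eqref{gap} at $\delta_2$ with $x=b_1$ and $y=b_2$, and let $\delta_2\downarrow\delta$. This gives
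\[\psi_\delta(b_2)-\psi_\delta(b_1)\le m_\delta(b_2-b_1).\]
Since $\psi_\delta'\ge m_\delta$ and $\psi_\delta'$ is right-continuous, $\psi_\delta'=m_\delta$ on $[b_1,b_2]$.
\end{proof}

\section{Equivalence of the Two Schemes}\label{sec-main}

\subsection{The Main Theorem}

\begin{thm}\label{thm-main}
Let $Q$ be arbitrary and assume {\rm(P)}. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\delta>\gamma$, a barrier strategy is optimal in the unrestricted scheme.
\item[(b)] For every $\delta>\gamma$ and every constant ceiling, a threshold strategy is optimal in the restricted scheme.
\item[(c)] For every $\delta>\gamma$ and every ceiling, a threshold strategy is optimal in the restricted scheme.
\item[(d)] For every $\delta>\gamma$, the value function $V_\delta$ is concave.
\item[(e)] For every $\delta>\gamma$, there is $b\ge0$ such that $\psi_\delta$ is concave on $[0,b]$ and convex on $[b,\infty)$.
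\item[(f)] For every $\delta>\gamma$, the set $M_\delta$ is an interval.
\end{itemize}
If $g$ is bounded, it suffices in {\rm(b)} to use a single ceiling $u_0\ge\sup g$. If $g\equiv c$, it also suffices to use the ceilings $u_0<c$.

When these statements hold, the optimal barriers are the points of $M_\delta$. The optimal threshold \eqref{d} is nondecreasing in the ceiling and is at most $\min M_\delta$, and $V_\delta-V_R$ is nondecreasing in the surplus. For payments at Poisson times of any rate, a periodic barrier strategy is optimal.
\end{thm}

\begin{proof}
Assume (f). Theorem \ref{thm-sweep} gives (e), and gives (H) for every $b\in M_\delta$. Theorem \ref{thm-transfer} then gives (a) and (c). It also gives (d), since $\Phi_{\delta,b}$ is concave. Clearly (c) implies (b). An optimal barrier must maximize $\Phi_{\delta,b}(0)=1/\psi_\delta'(b)$, so it lies in $M_\delta$. The remaining assertions of the last paragraph follow from Theorem \ref{thm-transfer}, Proposition \ref{prop-poisson}, and the monotonicity of $V_R(0)$ in the ceiling. We now show that each of (e), (d), (a) and (b) implies (f).

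Under (e), $\psi_\delta'$ is nonincreasing on $[0,b]$, because its jumps are downward, and nondecreasing on $[b,\infty)$. This gives (f).

By Lemma \ref{lem-values}, $V_\delta=\psi_\delta/m_\delta$ on $[0,\max M_\delta]$. Under (d), $\psi_\delta'$ is therefore nonincreasing on that interval, which gives (f).

Under (a), let $b\in M_\delta$ be an optimal barrier. For $\max M_\delta\le x\le y$,
\[\frac{\psi_\delta(y)}{\psi_\delta'(y)}=\Phi_{\delta,y}(y)\le V_\delta(y)=\frac{\psi_\delta(b)}{m_\delta}+y-b\le\frac{\psi_\delta(x)}{m_\delta}+y-x.\]
So Lemma \ref{lem-gap} gives (f).

Assume (b). If $u_0\ge g(y)$, then the barrier strategy at $y$, started at $y$, is a restricted policy. Hence $V_R(y)\ge\psi_\delta(y)/\psi_\delta'(y)$. Proposition \ref{prop-nec} now gives \eqref{gap}, and (f) follows. For bounded $g$, one ceiling $u_0\ge\sup g$ serves for all $y$.

Finally, let $g\equiv c$ and $u_0<c$. Starting from $y$, pay the fraction $u_0/c$ of what the barrier strategy at $y$ would pay up to its own ruin time. This policy is restricted and is not ruined earlier. Hence $V_R(y)\ge(u_0/c)\psi_\delta(y)/\psi_\delta'(y)$. Applying Proposition \ref{prop-nec} and letting $u_0\uparrow c$ again gives \eqref{gap}.
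\end{proof}

\begin{rem}\label{rem-sharp}
The implication from (a) to (b) fails at a single discount rate. The example of \citet[Remark 9]{KLP} has a constant premium with positive loading, Erlang claims and a convex $\psi_\delta$. The barrier at $0$ is optimal there, but for one ceiling no threshold strategy is.

Nor can (P) be dropped. Let $g\equiv c$, let all claims equal $\mu$, and suppose that $c\le\lambda\mu$. Then $\Phi_{\delta,0}(x)=x+c/\beta$. Its loss rate is $\beta x$ for $x<\mu$ and $\delta x+\lambda(\mu-c/\beta)$ for $x\ge\mu$, which is nonnegative. By \eqref{chain} and Lemma \ref{lem-ver}, the barrier at $0$ is optimal for every $\delta>0$. Lemma \ref{lem-M}(ii) then gives $M_\delta=\{0\}$. Take $u_0=c$. By Proposition \ref{prop-nec}, an optimal threshold strategy would have $d=0$ and a continuous value. But the value of that strategy is $c/\beta$ on $[0,\mu)$ and $c/\beta+\lambda c/\beta^2$ at $\mu$. Thus (a) holds and (b) fails.
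\end{rem}

\subsection{The Models in Which Both Strategies Are Optimal}

Let $\mathcal D$ be the set of continuous nonincreasing functions $\Delta:[0,\infty)\to(0,\infty)$ that do not attain their infimum. We think of $\Delta(x)$ as the discount rate at which the barrier $x$ is to be optimal.

\begin{thm}\label{thm-param}
Fix $\lambda$, and let $Q$ have a density $q$ that is continuous on $[0,\infty)$. For every $c_0>0$ and $\Delta\in\mathcal D$, there is exactly one positive $g\in C^1[0,\infty)$ such that $g(0)=c_0$ and
\begin{equation}\label{param}
g'(x)=\lambda+\Delta(x)-\lambda g(x)\,\frac{\int_{[0,x]}q(x-s)\df\psi_{\Delta(x)}(s)}{\int_{[0,x]}k_{\Delta(x)}(x-s)\df\psi_{\Delta(x)}(s)},\qquad x\ge0,
\end{equation}
where $\psi_\delta$ is determined from $g$ by \eqref{ide}. This premium rate has $\gamma=\inf\Delta$ and satisfies {\rm(P)} and {\rm(a)--(f)}. The barrier at $x$ is optimal at the discount rate $\Delta(x)$.

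Conversely, every $C^1$ premium rate that satisfies {\rm(P)} and {\rm(a)--(f)} arises from exactly one pair $(c_0,\Delta)$.
\end{thm}

The right-hand side of \eqref{param} involves $g$ only on $[0,x]$, so the equation can be solved forward from $0$.

\begin{proof}
The construction of $\psi_\delta$ and Lemma \ref{lem-ratio} need only that $g$ be positive and continuous. If $g\in C^1$, then $\psi_\delta\in C^2$, and differentiating \eqref{ide} gives
\[S(x,\delta):=g(x)\frac{\psi_\delta''(x)}{\psi_\delta'(x)}=\lambda+\delta-g'(x)-\lambda\int_{[0,x]}q(x-s)\frac{\mathrm d\psi_\delta(s)}{\psi_\delta'(x)}.\]
The function $S$ is continuous. By Lemma \ref{lem-ratio}, the measure $\mathrm d\psi_\delta/\psi_\delta'(x)$ on $[0,x]$ is nonincreasing in $\delta$. Hence
\begin{equation}\label{Smono}
S(x,\delta_2)-S(x,\delta_1)\ge\delta_2-\delta_1\qquad\text{for }\delta_1\le\delta_2.
\end{equation}
By \eqref{conv} and \eqref{ide}, equation \eqref{param} says that $S(x,\Delta(x))=0$ for all $x$.

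\emph{Existence and uniqueness.} Fix $A>0$, and write \eqref{param} on $[0,A]$ as $g'=\lambda+\Delta-R[g]\,g$. For positive continuous $g$, the function $R[g]$ is continuous and
\[0\le R[g]\le\bar R:=\frac{\lambda\max_{[0,A]}q}{\Delta(A)}.\]
Let $\Gamma g$ solve $y'=\lambda+\Delta-R[g]\,y$ with $y(0)=c_0$. Then $\Gamma g$ belongs to
\[\mathcal G=\{y\in C[0,A]:c_0e^{-\bar RA}\le y\le c_0+(\lambda+\Delta(0))A\}.\]
For $g\in\mathcal G$ and $\delta\le\Delta(0)$, the functions $\psi_\delta'$ are uniformly bounded on $[0,A]$. For $g_1,g_2\in\mathcal G$, Gronwall's inequality in \eqref{volterra} bounds the difference of the corresponding derivatives on $[0,x]$ by a constant times $\sup_{[0,x]}|g_1-g_2|$. The denominator in \eqref{param} is at least $\Delta(A)$. Hence, for a constant $C_3$,
\[|\Gamma g_1(x)-\Gamma g_2(x)|\le C_3\int_0^x\sup_{[0,s]}|g_1-g_2|\df s.\]
So some power of $\Gamma$ is a contraction of $\mathcal G$, and $\Gamma$ has a unique positive fixed point. As $A$ is arbitrary, \eqref{param} has a unique positive solution on $[0,\infty)$.

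\emph{Properties of the solution.} By \eqref{Smono}, $\psi_\delta''(x)$ has the sign of $\delta-\Delta(x)$. In particular, $x$ is a global minimizer of $\psi_{\Delta(x)}'$. The integral in $S(x,\Delta(x))$ is therefore at least $Q(x)$, and so $g'\le\Delta+\lambda(1-Q)$. This gives $\gamma\le\inf\Delta$.

For $\delta>\gamma$, Lemma \ref{lem-M}(i) shows that $\psi_\delta''$ is positive somewhere, so $\delta>\inf\Delta$. Hence $\gamma=\inf\Delta$, and (e) holds. Since $\Delta(x)>\gamma$ and $x\in M_{\Delta(x)}$ for all $x$, condition (P) holds too. Theorem \ref{thm-main} gives the rest.

\emph{Converse.} By Theorem \ref{thm-sweep}, each $x>0$ lies in $M_{\Delta(x)}$ for some $\Delta(x)>\gamma$. Then $S(x,\Delta(x))=0$, which determines $\Delta(x)$ uniquely by \eqref{Smono}. The function $\Delta$ is nonincreasing by Lemma \ref{lem-M}(ii). It does not attain its infimum, because each $M_\delta$ is bounded. For $0<x\le1$, \eqref{Smono} gives $\Delta(x)\le\Delta(1)-S(x,\Delta(1))$, so $\Delta(0):=\Delta(0+)$ is finite. The one-sided limits of $\Delta$ at any $x$ are zeros of $S(x,\cdot)$, so they coincide. Thus $\Delta\in\mathcal D$ and \eqref{param} holds.
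\end{proof}

\section{Examples}\label{sec-ex}

\subsection{Cram\'er--Lundberg Model}

Let $g\equiv c>\lambda\ex Y_1$. Then $\gamma=0$, condition (P) holds by Lemma \ref{lem-P}, and $\psi_\delta$ is $c$ times the $\delta$-scale function.

\subsubsection{Claims with a Log-Convex Tail}

\citet[Theorem 1.2]{LR} proved that if the tail of the L\'evy measure is log-convex, then every scale function has a log-convex derivative. So (e) holds when $1-Q$ is log-convex. By Theorem \ref{thm-main}, a threshold strategy is then optimal at every discount rate and under every ceiling. Likewise, a periodic barrier strategy is optimal for payments at Poisson times. For compound Poisson models with positive loading, this replaces the complete monotonicity assumed by \citet{KLP} and \citet{NPYY} with log-convexity of the tail.

\subsubsection{Claims of Order Two}

Say that a density $q$ has \emph{order two} if $p(\mathrm d/\mathrm dx)q=0$ for some polynomial $p(s)=(s+\alpha_1)(s+\alpha_2)$ with $0<\alpha_1\le\alpha_2$. This includes all phase-type densities with two phases.

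\begin{prop}
Let $g\equiv c>\lambda\ex Y_1$ and let $q$ have order two. Then {\rm(a)--(f)} hold if and only if
\begin{equation}\label{two}
cq(0)>\lambda\qquad\text{and}\qquad q'(0)+q(0)\sqrt{\lambda q(0)/c}\le0.
\end{equation}
\end{prop}

\begin{proof}
Differentiating \eqref{ide} at $0$ gives
\[c\psi_\delta''(0)=\beta^2/c-\lambda q(0),\qquad c\psi_\delta'''(0)=\beta\psi_\delta''(0)-\lambda\,[q'(0)+q(0)\beta/c].\]
Thus $\psi_\delta''(0)$ has the sign of $\delta-\delta_0$, where $\delta_0=\sqrt{\lambda cq(0)}-\lambda$. Condition \eqref{two} says that $\delta_0>0$ and $\psi_{\delta_0}'''(0)\ge0$.

If (a)--(f) hold, then Theorem \ref{thm-param} and its proof give $\delta_0=\Delta(0)>0$ and $\psi_{\delta_0}''\ge0$ on $[0,\infty)$. Since $\psi_{\delta_0}''(0)=0$, condition \eqref{two} follows.

Conversely, assume \eqref{two}. The Laplace transform of $q$ is $(q(0)s+p(0))/p(s)$, and it is positive for $s>-\alpha_1$. Applying $p(\mathrm d/\mathrm dx)$ to \eqref{ide} gives a differential equation with characteristic polynomial
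\[(cs-\beta)p(s)+\lambda(q(0)s+p(0)).\]
This cubic is nonnegative at $-\alpha_1$, negative at $0$, and positive for large $s$. So all its roots are real. Hence $\psi_\delta''$ has at most two zeros in $[0,\infty)$, counted with multiplicity. It is positive for large $x$ by Lemma \ref{lem-M}(i).

If $\delta<\delta_0$, then $\psi_\delta''(0)<0$, so $\psi_\delta''$ changes sign exactly once. If $\delta=\delta_0$, then either $0$ is a double zero, or it is a simple zero after which $\psi_\delta''$ is positive. In both cases a negative value would require three zeros, so $\psi_{\delta_0}$ is convex. For $\delta>\delta_0$, convexity follows from Lemma \ref{lem-ratio}. Thus (e) holds.
\end{proof}

For example, let $1-Q(x)=(1+\varepsilon)e^{-x}-\varepsilon e^{-2x}$ with $0<\varepsilon<1/3$. The failure rate $1-\varepsilon/((1+\varepsilon)e^x-\varepsilon)$ is strictly increasing, so the tail is not log-convex. Here $q(0)=1-\varepsilon$ and $q'(0)=3\varepsilon-1$, and \eqref{two} reduces to
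\[\frac c\lambda\ge\frac{(1-\varepsilon)^3}{(1-3\varepsilon)^2}.\]
For $\varepsilon=0.1$ the mean claim is $1.05$ and the bound is $729/490$. At or above this value of $c/\lambda$, both strategies are optimal for all discount rates and ceilings. Strictly between $1.05$ and this value, barrier optimality fails at some discount rate, and threshold optimality fails at some discount rate and some ceiling $u_0<c$. For Erlang claims of order two we have $q(0)=0$, so both failures occur for every positive loading.

\subsection{Constant Interest and Regressive Growth}

Let the claims be exponential with rate $\alpha$. \citet{FVZZ} showed that a barrier strategy is optimal when $\sup(g''+\alpha g')<\alpha\delta$.

For $g(x)=c+\rho x$ with $c,\rho>0$, we have $\gamma=\rho$, so their result gives (a). Applying $(\mathrm d/\mathrm dx)(\mathrm d/\mathrm dx+\alpha)$ to \eqref{ide} at $\delta=\rho$ gives
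\[g\psi_\rho'''+(\rho+\alpha g-\lambda)\psi_\rho''=0,\qquad\text{while}\qquad c^2\psi_\rho''(0)=\lambda(\lambda+\rho-\alpha c).\]
If $\alpha c>\lambda+\rho$, then $\psi_\rho'$ is strictly decreasing, and (P) holds by Lemma \ref{lem-P}.

For $g(x)=c+a_1e^{-a_2x}$ with $a_1>0$ and $0<a_2\le\alpha$, we have $\gamma=0$ and $g''+\alpha g'\le0$. So (a) holds again, and (P) holds if $\alpha c>\lambda$.

In both cases Theorem \ref{thm-main} extends threshold optimality from constant ceilings below $\inf g$ to all ceilings. It also shows that, for $\delta>\gamma$, the threshold \eqref{d} never exceeds the optimal barrier, as is seen in the numerical examples of \citet{FVZZ}.

\section{Conclusions and Remarks}\label{sec-concl}

Under (P), barrier and threshold strategies are optimal at all discount rates $\delta>\gamma$ in exactly the same PDCP models. Any condition that gives barrier optimality at all these rates therefore also solves the restricted problem, under every ceiling. Remark \ref{rem-sharp} shows that the equivalence can fail at a single discount rate, and that it can fail without (P).

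For general claims, our criterion is expressed through the fundamental solution or through \eqref{param}. It would be useful to have conditions as explicit as \eqref{two} for phase-type claims of higher order. We have also left open whether the equivalence holds with a Brownian component, with infinitely many small claims, or with regime switching.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-ver}]
Let $T_0=0$, and let $T_n$ be the time of the $n$th claim. Let $\xi_n$ be the surplus just after that claim and before any payment, with $\xi_0=x$. Extend $f$ by $0$ to $(-\infty,0)$. On $\{T_n<\tau\}$ the policy follows a plan $z_n$ from $\xi_n$, determined by the history $\mathcal F_{T_n}$, until the next claim. Therefore
\[\ex\Big[\int_{[T_n,T_{n+1})}e^{-\delta t}\df D(t)+e^{-\delta T_{n+1}}f(\xi_{n+1})\ \Big|\ \mathcal F_{T_n}\Big]=e^{-\delta T_n}I_f(z_n).\]
By induction,
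\[\ex_x\int_{[0,T_n\wedge\tau)}e^{-\delta t}\df D(t)+\ex_x\big[e^{-\delta T_n}f(\xi_n);\,T_n<\tau\big]\le f(x),\]
with equality under the second hypothesis. If $f$ has at most linear growth, then \eqref{growth} bounds the last expectation by a constant times $\ex e^{-(\delta-\gamma_1)T_n}$, which tends to $0$. Letting $n\to\infty$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-ratio}]
We have $\psi_\delta'\ge0$ and $\psi_\delta'(0)>0$. If $\psi_\delta'$ had a zero, it would have a first one by lower semicontinuity. At that point the integral in \eqref{volterra} would be positive, since $k_\delta>0$ near $0$. This is a contradiction, so $\psi_\delta'>0$. Comparing Neumann series gives $\psi_{\delta_1}'<\psi_{\delta_2}'$.

Fix $x_1\ge0$. Let $\theta=\psi_{\delta_2}'(x_1)/\psi_{\delta_1}'(x_1)>1$ and $y=g(\theta\psi_{\delta_1}'-\psi_{\delta_2}')$. By \eqref{ide},
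\[y=L_{\delta_1}(\theta\psi_{\delta_1}-\psi_{\delta_2})-(\delta_2-\delta_1)\psi_{\delta_2}.\]
Let $x_0=\inf\{x:y(x)\le0\}\le x_1$. Then $y>0$ on $[0,x_0)$, and $y(x_0)\le0$ by right-continuity. By \eqref{conv}, $y$ solves \eqref{volterra} on $[x_0,\infty)$ with $\delta=\delta_1$ and
\[p(x)=(\theta-1)k_{\delta_1}(x)+\int_0^{x_0}k_{\delta_1}(x-s)\frac{y(s)}{g(s)}\df s-(\delta_2-\delta_1)\psi_{\delta_2}(x).\]
This function is strictly decreasing, and $p(x_0)=y(x_0)\le0$. Hence $y\le p<0$ on $(x_0,\infty)$. In particular $\psi_{\delta_2}'(x)/\psi_{\delta_1}'(x)>\theta$ for all $x>x_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-M}]
(i) Since $k_\delta\ge\delta$, we have $g\psi_\delta'\ge\delta\psi_\delta$. With $\sigma=\delta/\gamma_1>1$, \eqref{growth} gives $\psi_\delta'(x)\ge\sigma\psi_\delta(x)/(x+C)$. Hence $\psi_\delta(x)\ge(1+x/C)^\sigma$ and $\psi_\delta'(x)\to\infty$. Lower semicontinuity gives the rest.

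(ii) Let $b_i\in M_{\delta_i}$. If $b_1<b_2$, then Lemma \ref{lem-ratio} gives
\[\frac{\psi_{\delta_2}'(b_2)}{\psi_{\delta_2}'(b_1)}>\frac{\psi_{\delta_1}'(b_2)}{\psi_{\delta_1}'(b_1)}\ge1,\]
which contradicts $b_2\in M_{\delta_2}$. For $b\in M_\delta$ we have $g(b)m_\delta\ge\delta\psi_\delta(b)\ge\delta m_\delta b$. So $b\le\gamma_1C/(\delta-\gamma_1)$, which tends to $0$ as $\delta\to\infty$.

(iii) Boundedness follows from (ii). Suppose that $x_n\to x$ along a subsequence. For every $y\ge0$, lower semicontinuity and locally uniform convergence give, along this subsequence,
\[\psi_\delta'(x)\le\liminf\psi_{\delta_n}'(x_n)\le\lim\psi_{\delta_n}'(y)=\psi_\delta'(y).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-values}]
The function $\Phi=\Phi_{\delta,b}$ satisfies $L\Phi=g\Phi'$ on $[0,b]$ and $\Phi'=1$ on $[b,\infty)$. For the plan $z$ of the barrier strategy from $x$, \eqref{chain} therefore gives $I_\Phi(z)=\Phi(x)$. Lemma \ref{lem-ver} identifies $\Phi$ as the value of that strategy.

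The function $f=\psi/m_\delta$ satisfies $Lf=gf'$ and $f'\ge1$. So \eqref{chain} gives $I_f(z)\le f(x)$ for all plans from $x$. The same inequality holds for $f=\psi/\inf_{[d,\infty)}\psi'$ and the plans of the threshold strategy, which pay only at levels in $[d,\infty)$. Lemma \ref{lem-ver} gives both bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-P}]
Suppose that $\psi_\gamma'$ does not attain its infimum. For each $x$ there is then $y>x$ with $\psi_\gamma'(y)<\min_{[0,x]}\psi_\gamma'$. This strict inequality persists for $\delta$ slightly above $\gamma$, and then $\min M_\delta>x$. So (P) holds.

Now let $\gamma=0$, and suppose that $g\ge c_1>\lambda\ex Y_1$ on $[x_1,\infty)$. Integrating \eqref{ide} and using $\int_0^\infty k_0(s)\df s=\lambda\ex Y_1$, we get
\[c_1\,(\psi_0(x)-\psi_0(x_1))\le\int_0^xg(s)\psi_0'(s)\df s\le\lambda\,\ex Y_1\;\psi_0(x),\qquad x\ge x_1.\]
Hence $\psi_0$ is bounded and $\inf\psi_0'=0$. This infimum is not attained, because $\psi_0'>0$.
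\end{proof}

\end{document}
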